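# Carousel: Tight Time–Recall Limits for Jaccard KNN Graph Constructions under the Hitting Set Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—Algorithms that construct K-Nearest-Neighbor (KNN) graphs are judged by recall and quality, two averages over users. The standard hardness results for similarity search concern a single pair of users, which such an algorithm may miss. We determine the worst-case trade-off between time and recall for Jaccard's index and $k=n^{o(1)}$, assuming the Hitting Set Conjecture. For every $\varepsilon>0$, reaching recall $n^{-\gamma}$ requires time $n^{2-\gamma-\varepsilon}$, already on profiles of at most $n^\varepsilon$ items. Comparing random pairs of users is therefore essentially optimal at every level of recall. Under the same conjecture, every truly subquadratic algorithm has polynomially small quality on some datasets. We also show, with no conjecture, that any polynomial improvement over random comparisons yields a truly subquadratic algorithm that is exact for almost all users, on profiles of sufficiently small polynomial size. These results rest on *Carousel*, a construction based on rank-metric codes that makes all users hard at once.

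**Index Terms**—KNN graphs, Jaccard similarity, recall, fine-grained complexity

## 1 Introduction

A KNN graph links each of $n$ users to the $k$ users whose profiles resemble its own the most. An exhaustive construction takes quadratic time, so practical systems settle for an approximation. They report its *recall*, the fraction of its edges that are correct, or its *quality*, the average similarity of its edges relative to that of an exact graph.

Greedy algorithms such as NNDescent [12] and Hyrec [6] score well on real data while examining few pairs. Guerraoui, Kermarrec, Niot, Ruas and Taïani [15] suspected that this line of work had little room left for improvement. Their GoldFinger fingerprints accordingly make each comparison cheaper instead. This leaves a basic question open. *What recall and quality can any algorithm guarantee in a given time?*

There is a trivial baseline, which we call *random scanning*: compare each user with a random fraction $p$ of the others, and keep the best $k$. Each true neighbor is met with probability $p$, so the expected recall and quality are at least $p$.

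The standard lower bounds for similarity search do not prevent doing far better. They hide one similar pair in a dataset, and missing one pair barely affects an average. To bound recall, we need datasets in which almost no user has a neighbor that is easy to find.

We build such datasets and obtain four results, the first three for $k=n^{o(1)}$.

1. Under the Hitting Set Conjecture, no algorithm achieves recall $n^{-\gamma}$ in time $O(n^{2-\gamma-\varepsilon})$ on all datasets with profiles of at most $n^\varepsilon$ items. This holds even if neighbors that are polynomially less similar than the true ones count as correct. Truly subquadratic time then also forces polynomially small quality (Theorem 1 and Corollary 1).
2. Unconditionally, beating random scanning by a polynomial factor at any one level of recall is equivalent to finding the exact neighborhoods of almost all users in truly subquadratic time. Both statements concern profiles of small polynomial size (Theorem 2).
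3. Under the same conjecture, guaranteeing any fixed quality takes nearly quadratic time even when profiles have $O(\log n)$ items and the optimal average similarity is at least a small constant (Theorem 3).
4. For KNN queries, a partial linear scan is essentially optimal at every level of recall, even against polynomial-size indexes tailored to the query distribution. This result assumes the non-uniform Nondeterministic Strong Exponential Time Hypothesis (Theorem 4).

All these bounds concern worst-case data. They place no restriction on the fingerprints, hash functions or search strategies that an algorithm uses.

Section 2 reviews earlier work, and Section 3 presents Carousel. Section 4 proves the main results. Section 5 examines their parameters and hypothesis, Section 6 turns to KNN queries, and Section 7 concludes.

## 2 Related work

*Locality Sensitive Hashing* [17], with MinHash [7] or Chosen Path [11], finds neighbors of similarity about $\mu^{1+\theta}$ in time $n^{2-\Omega(\theta)}$ when neighbors of similarity $\mu$ exist. Algebraic methods [3] improve on hashing for very accurate approximations. In both cases, the saving in the exponent vanishes as the accuracy increases. Baron and Darling [4] exhibit inputs on which the neighbor-of-neighbor strategy fails, but their result is specific to that strategy.

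Hardness of approximate similarity search originates in the distributed PCPs of Abboud, Rubinstein and Williams [1]. Rubinstein [22] and Chen [9] sharpened this technique, and later works [10], [20] treat Jaccard's index. These results rely on the Strong Exponential Time Hypothesis (SETH) or on the Orthogonal Vectors Conjecture. They concern the best pair between two collections, or worst-case queries. They do not apply to algorithms that may fail on a constant fraction of the users. We use Rubinstein's protocol as a black box.

Karthik and Manurangsi [18] handle the best pair within a *single* collection. They label points with a Reed–Solomon code and one of its cosets, and rule out nearly polynomial approximations of the maximum inner product. We borrow the idea of such labels. We use Gabidulin codes [13] instead, which give a polynomial gap. The count of subspace polynomials that we need is familiar from list decoding [5], [23].

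The Hitting Set Conjecture is due to Abboud, Vassilevska Williams and Wang [2]. Closest to our work, Rohatgi [21] used it to show that finding many orthogonal pairs is hard even when many exist. He deduced the hardness of $(1+n^{-\delta})$-approximate Earth Mover matchings. We follow him in repeatedly calling a partial solver and removing what it has solved. What we add is a construction in which every user is hard, which gives the whole time–recall curve.

For queries, Gajulapalli, Golovnev, King and Saraogi [14] derive worst-case lower bounds with unbounded preprocessing from the non-uniform hypothesis of Carmosino et al. [8]. Theorem 4 combines their idea of treating an index as advice with a greedy covering argument.

## 3 Problem, Intuition, and Approach

### 3.1 Notations and problem definition

Each user $u$ has a nonempty set of items $P_u$, its *profile*. The similarity of two users is
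$$J(u,v)=\frac{|P_u\cap P_v|}{|P_u\cup P_v|}.$$
An algorithm outputs $k$ distinct neighbors for each user, other than the user itself. Throughout, $k=k(n)=n^{o(1)}$ is any fixed, efficiently computable function.

An output edge $(u,v)$ is *correct* if $J(u,v)$ is at least the $k$-th largest similarity between $u$ and another user. The *recall* is the fraction of output edges that are correct. As in [15], the *quality* is the average similarity of the output edges divided by that of an exact KNN graph.

A dataset is *regular* if all profiles have the same size and, for some $\mu>0$, the $k$ nearest neighbors of every user all have similarity exactly $\mu$. On such a dataset, a user is *$\theta$-served* if at least one of its output edges has similarity at least $n^{-\theta}\mu$. If a fraction $x$ of the users are $\theta$-served, then
$$\text{recall}\le x,\qquad \text{quality}\le x+n^{-\theta}. \tag{1}$$

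Algorithms are randomized and run on a word RAM. Their guarantees need only hold for large $n$. When we run an algorithm on an input outside its promise, we stop it at its time bound. Logarithms are binary, $\tilde O$ hides polylogarithmic factors, and "w.h.p." means with probability $1-o(1)$.

**Hitting Set Conjecture (HSC) [2].** *For every $\varepsilon>0$ there is a constant $c$ such that no algorithm solves the following problem in time $O(n^{2-\varepsilon})$ with probability $2/3$. Given two lists $A,B$ of $n$ subsets of a universe of size $\lceil c\log n\rceil$, decide whether some $a\in A$ intersects every $b\in B$.*

We call $b$ a *partner* of $a$ if $a\cap b=\emptyset$. To solve this problem, it suffices to find a partner for every $a$ whenever every $a$ has one. Indeed, partners can be checked, so we can report a hitting set exactly when this search fails.

### 3.2 Intuition

Suppose that every $a$ has a partner, and that similar users correspond to partners. An algorithm with recall $n^{-\gamma}$ should then reveal partners for an $n^{-\gamma}$ fraction of $A$. After about $n^\gamma\log n$ calls, nothing remains. Hence one call must cost about $n^{2-\gamma}$.

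The difficulty is that a KNN graph has no separate query and data sides. The users that encode $B$ have nearest neighbors too. If these are easy to find, the algorithm reaches its recall without revealing anything.

Carousel therefore gives every user both roles. Users form three classes arranged in a cycle, and the queries of each class are answered by the data of the next. Algebraic labels suppress similarities within a class. A user may still point backwards, to a query that its own data answers. We limit the effect of these edges by first solving, through sampling, all queries that have many answers.

### 3.3 Carousel and its labels

Fix an integer $r\ge3$, and let $q$ be a power of two. Let $F$ be the field with $q^{r^2}$ elements. Let $\mathcal C$ be the set of the $q^{r^3}$ polynomials $\sum_{i=0}^{r-1}c_iX^{q^i}$ with coefficients in $F$. Each $f\in\mathcal C$ defines two labels of size $q^{r^2}$:
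$$L_f=\{(x,f(x)):x\in F\},\qquad R_f=\{(x,f(x)+x^{q^r}):x\in F\}.$$
We say that $g$ is *linked* to $f$ if $|L_f\cap R_g|=q^r$.

**Lemma 1.** *If $f\ne g$, then $|L_f\cap L_g|=|R_f\cap R_g|\le q^{r-1}$. For all $f,g$, we have $|L_f\cap R_g|\le q^r$. At least $q^{r^3-r^2}$ polynomials are linked to each $f$.*

*Proof.* The first two intersections count the roots of $f-g$, a nonzero polynomial of degree at most $q^{r-1}$. The third counts the roots of $X^{q^r}+g-f$.

Let $V$ be an $r$-dimensional $\mathbb F_q$-subspace of $F$. The polynomial $\prod_{v\in V}(X-v)$ contains only monomials of the form $X^{q^i}$ [19, Theorem 3.52]. It thus equals $X^{q^r}+h_V$ for some $h_V\in\mathcal C$, and $f+h_V$ is linked to $f$. Distinct subspaces give distinct polynomials. The graphs of the linear maps $\mathbb F_q^r\to\mathbb F_q^{r^2-r}$ provide $q^{r^3-r^2}$ subspaces. □

Carousel takes as input *query sets* $S_1,\dots,S_m$ and *data sets* $T_1,\dots,T_M$, where $m\le M$. Let $q$ be the least power of two with $q^{r^3-2r^2}\ge M$. We require all input sets to have size at most $w$, for some $w\le q^2$.

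Choose a map $\alpha:\mathcal C\to[m]$ that is as balanced as possible, and a uniformly random map $\beta:\mathcal C\to[M]$. The users are the pairs $u=(i,f)\in\mathbb Z_3\times\mathcal C$. Their number is
$$N=3q^{r^3}=\Theta\big(M^{r/(r-2)}\big).$$
We call $i$ the *class* of $u$, and say that $u$ *carries* the query $\alpha(u)=\alpha(f)$ and the data $\beta(u)=\beta(f)$. Its profile is
$$\big(\{i\}\times S_{\alpha(f)}\times L_f\big)\ \cup\ \big(\{i-1\}\times T_{\beta(f)}\times R_f\big), \tag{2}$$
padded with private items to the size $2wq^{r^2}\le N^{2/r}$. The dataset can be built in time $\tilde O(N^{1+2/r})$.

Write $I(u,v)=|P_u\cap P_v|/q^r$. All profiles have the same size, so $J$ is an increasing convex function of $I$ that vanishes at $0$.

**Lemma 2.** *W.h.p. as $M\to\infty$, the following properties hold.*

*(a) If $v$ is in the class following that of $u$, then $I(u,v)\le|S_{\alpha(u)}\cap T_{\beta(v)}|$.*

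*(b) If $u\ne v$ are in the same class, then $I(u,v)\le 2w/q$.*

*(c) For every user $u$ and every $j\in[M]$, at least $k(N)$ users $v$ of the following class satisfy $I(u,v)=|S_{\alpha(u)}\cap T_j|$.*

*(d) Each query is carried by at most $2N/m$ users, and each data set by at most $2N/M$ users.*

*Proof.* The users $(i,f)$ and $(i+1,g)$ can only share items whose first coordinate is $i$. They share exactly $|S_{\alpha(f)}\cap T_{\beta(g)}|\cdot|L_f\cap R_g|$ of them, so Lemma 1 gives (a). Two users of one class share at most $wq^{r-1}$ items in each part of (2), which gives (b).

Fix $f$ and $j$. The number of $g$ linked to $f$ with $\beta(g)=j$ is binomial, with mean at least $q^{r^3-r^2}/M\ge q^{r^2}=N^{\Omega(1)}$. By Chernoff and union bounds, all these numbers are w.h.p. at least $q^{r^2}/2\ge k(N)$. This gives (c).

The first half of (d) follows from the balance of $\alpha$. The second follows from another Chernoff bound, as each $j$ has $q^{r^3}/M\ge q^{2r^2}$ preimages under $\beta$ on average. □

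### 3.4 Encoding disjointness with a gap

We use Rubinstein's Merlin–Arthur protocol for disjointness [22, Theorem 3.1] in the following form, obtained by taking its parameter $T$ to be a large constant.

**Fact 1.** *For all $c,\delta>0$ there is an integer $\sigma\ge2$ with the following property. For large $n$ and a universe of size $\lceil c\log n\rceil$, there are a set $Z$ of at most $n^\delta$ proofs, a message $\mathrm{msg}(a,\omega)\in[\sigma]$, and a set $\mathrm{acc}(b,z,\omega)\subseteq[\sigma]$. Here $z\in Z$, $\omega$ is a string of random bits, and both functions take $\mathrm{polylog}(n)$ time to compute.*

- *If $a\cap b=\emptyset$, then some $z$ satisfies $\mathrm{msg}(a,\omega)\in\mathrm{acc}(b,z,\omega)$ for all $\omega$.*
- *Otherwise, for every $z$, this holds with probability at most $1/2$ over $\omega$.*

It matters here that the message does not depend on the proof $z$. Every $a$ that has a partner then yields a single query that has an answer.

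**Lemma 3.** *Let $A,B$ be a Hitting Set instance, let $\ell\ge1$, and let $W\ge12\cdot2^\ell\ln n$ be an integer. We can construct sets $S_a$ of size $W$ and sets $T_{b,z}$ of size at most $\sigma^\ell W$, in time $\tilde O(\ell\sigma^\ell W)$ each, such that w.h.p., for all $a\in A$ and $b\in B$:*

- *if $b$ is a partner of $a$, then $S_a\subseteq T_{b,z}$ for some $z$;*
- *otherwise, $|S_a\cap T_{b,z}|\le2^{1-\ell}W$ for all $z$.*

*Proof.* Draw independent strings $\omega_{j,h}$ for $j\in[W]$ and $h\in[\ell]$. Set
$$S_a=\big\{\big(j,\mathrm{msg}(a,\omega_{j,1}),\dots,\mathrm{msg}(a,\omega_{j,\ell})\big):j\in[W]\big\},$$
$$T_{b,z}=\bigcup_{j\in[W]}\{j\}\times\prod_{h\in[\ell]}\mathrm{acc}(b,z,\omega_{j,h}).$$
The first property follows from Fact 1. If $b$ is not a partner of $a$, the size of the intersection is binomial with mean at most $2^{-\ell}W$. It exceeds $2^{1-\ell}W$ with probability at most $\exp(-2^{-\ell}W/3)\le n^{-4}$. There are at most $n^3$ triples $(a,b,z)$, as we always take $\delta\le1$. □

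### 3.5 Parameters of the reductions

In our reductions, $n$ is the size of the instance to be solved, and $N$ is the number of users that we construct. Given $\varepsilon\in(0,1]$, we set $\delta=\varepsilon/9$ and $D=\lceil n^\delta\rceil$. We fix $r\ge3$ such that
$$2/r\le\delta\qquad\text{and}\qquad(1+\delta)\frac r{r-2}\le1+2\delta .$$
If $n\le M\le n^{1+\delta}$, Carousel then has $n\le N=O(n^{1+2\delta})$ users, with profiles of at most $N^\delta$ items.

Let $0\le\gamma\le1-\varepsilon$. A *round* builds such a dataset, runs an algorithm of time $O(N^{2-\gamma-\varepsilon})$ on it, and inspects the output edges. It costs $\tilde O(N^{1+\delta}+N^{2-\gamma-\varepsilon})$. Therefore $O(N^\gamma n^{3\delta})$ rounds cost
$$\tilde O\big(n^{3\delta}N^{2-\varepsilon+\delta}\big)\le\tilde O\big(n^{2-\varepsilon+8\delta}\big)=\tilde O\big(n^{2-\delta}\big). \tag{3}$$

## 4 Main Results

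### 4.1 Random scanning is optimal

**Theorem 1.** *Assume HSC. For every $\varepsilon\in(0,1]$ there is $\theta>0$ such that the following holds for all $\gamma\in[0,1-\varepsilon]$. No algorithm running in time $O(n^{2-\gamma-\varepsilon})$ can $\theta$-serve $n^{1-\gamma}$ users in expectation on every regular dataset with $n$ users and profiles of at most $n^\varepsilon$ items.*

*Proof.* Take $\delta$ and $r$ from Section 3.5. Let $c$ be the constant that HSC provides for the saving $\delta/2$, and take $\sigma$ from Fact 1. We set
$$\theta=\frac1{2r^3\log(2\sigma)}.$$
Suppose that an algorithm $\mathcal A$ contradicts the theorem. Let $A,B$ be a Hitting Set instance in which every $a$ has a partner. We show how to find a partner for every $a$ in time $\tilde O(n^{2-\delta})$, which contradicts HSC. Call $a$ *open* until a partner for it has been found.

*Step 1: sampling.* We test each $a$ against $\lceil2(n/D)\ln n\rceil$ random elements of $B$. This takes time $\tilde O(n^{2-\delta})$. W.h.p., every $a$ that remains open has at most $D$ partners.

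*Step 2: encoding.* Let $M=n|Z|$, which determines $q$ and $N$. We apply Lemma 3 with
$$\ell=\Big\lfloor\frac{\log q}{\log(2\sigma)}\Big\rfloor,\qquad W=\lceil12\cdot2^\ell\ln n\rceil .$$
Since $(2\sigma)^\ell\le q$, the bound $w=\sigma^\ell W$ is $O(q\log n)$, hence at most $q^2$. For large $n$, we also have
$$2w/q\le2^{1-\ell}W\qquad\text{and}\qquad2^{1-\ell}\le4q^{-1/\log(2\sigma)}<N^{-\theta}. \tag{4}$$
From now on, we condition on the success of Steps 1 and 2.

*Step 3: one round.* Suppose that $m\ge1$ elements are open. We apply Carousel to their sets $S_a$ and to all the sets $T_{b,z}$, and we run $\mathcal A$. For each output edge, we test the element $a$ carried by either endpoint against the element $b$ carried by the other. We close $a$ if they are disjoint.

Assume that the conclusions of Lemma 2 hold. By (a), (b) and (4), every pair of users has $I\le W$. Every open $a$ has a partner, so by (c) and Lemma 3 every user has $k$ neighbors with $I=W$. The dataset is therefore regular, and $\mu$ is the similarity that corresponds to $I=W$.

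Consider a $\theta$-served user $u$ and an edge that serves it. By convexity, this edge has $I\ge N^{-\theta}W>2^{1-\ell}W$. By (b) and (4), it joins two different classes. By (a) and Lemma 3, it closes some $a$, and one of two cases occurs: either $u$ carries $a$, or $u$ carries a set $T_{b,z}$ such that $b$ is a partner of $a$. We charge $u$ to $a$.

By (d) and Step 1, the number of users charged to one $a$ is at most
$$\frac{2N}m+D|Z|\cdot\frac{2N}M\le\frac{4DN}m .$$
The conclusions of Lemma 2 hold with probability at least $1/2$, and $\mathcal A$ then serves $N^{1-\gamma}$ users in expectation. A round thus closes at least $m/(8DN^\gamma)$ elements in expectation.

*Step 4: iteration.* After $\lceil8DN^\gamma\ln(10n)\rceil$ rounds with fresh randomness, the expected number of open elements is at most $1/10$. The search therefore succeeds with probability at least $9/10-o(1)$. By (3), it takes time $\tilde O(n^{2-\delta})$. □

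**Corollary 1.** *Assume HSC, let $\varepsilon\in(0,1]$, and consider datasets with profiles of at most $n^\varepsilon$ items.*

1. *For $\gamma\in[0,1-\varepsilon]$, no algorithm guarantees expected recall $n^{-\gamma}$ in time $O(n^{2-\gamma-\varepsilon})$.*
2. *For some $\theta'>0$, no algorithm guarantees expected quality $n^{-\theta'}$ in time $O(n^{2-\varepsilon})$.*

*Proof.* The first claim follows from (1). For the second, take the $\theta$ that Theorem 1 gives for $\varepsilon/2$. Set $\gamma=\min(\theta,\varepsilon/2)$ and $\theta'=\gamma/2$. By (1), such an algorithm would serve an expected fraction at least $n^{-\gamma/2}-n^{-\theta}\ge n^{-\gamma}$ of the users. It would do so in time $O(n^{2-\gamma-\varepsilon/2})$. □

Random scanning reaches recall $n^{-\gamma}$ with $n^{2-\gamma}$ comparisons, each of cost $\tilde O(n^\varepsilon)$. Since $\varepsilon$ is arbitrary, the exponent $2-\gamma$ is tight. As an example, under HSC an algorithm running in time $n^{1.5}$ cannot guarantee a correct neighbor for even $n^{0.51}$ of the $n$ users.

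### 4.2 Recall is all or nothing

Our second result needs no conjecture. Repeating an algorithm does not in general improve its recall, because it may always succeed on the same users. Nor can we simply remove those users, because we cannot cheaply tell which neighborhoods are exact. We can, however, recognize an *improvement* to a neighborhood.

**Theorem 2.** *The following statements are equivalent.*

*(A) For some $\gamma\in(0,1)$ and $\varepsilon\in(0,1-\gamma]$, an algorithm running in time $O(n^{2-\gamma-\varepsilon})$ has expected recall at least $n^{-\gamma}$ on all datasets with profiles of at most $n^\varepsilon$ items.*

*(B) For some $\eta>0$, an algorithm running in time $O(n^{2-\eta})$ returns, with probability at least $2/3$, exact neighborhoods for all but $n^{1-\eta}$ users, on all datasets with profiles of at most $n^\eta$ items.*

*Proof.* Statement (B) gives a constant expected recall, so it implies (A) with $\gamma=\varepsilon=\eta/2$.

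Conversely, let $\mathcal A$ satisfy (A). We use the parameters of Section 3.5, and set $\eta=1/(5r^3)$ and $s=\lfloor n^\eta\rfloor$. Consider $n$ users whose profiles have at most $s$ items. To avoid confusion, we call the users of Carousel *nodes* in this proof.

Each user $u$ keeps a list of $k$ neighbors, whose smallest similarity we denote by $\tau_u$. An *improver* of $u$ is a user $v\ne u$ outside this list with $J(u,v)>\tau_u$. A list is exact if and only if it has no improver. Replacing its worst entry by an improver removes at least one improver and creates none.

*Initialization.* Each user keeps the best $k$ among $\tilde O(kn/D)$ random others. W.h.p., every sample contains $k$ of the user's $D$ nearest neighbors, so each user has at most $D$ improvers. This takes time $n^{2-\delta+\eta+o(1)}$. We now describe one round, and analyze it assuming that at least $n^{1-\eta}$ lists are inexact.

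*Encoding improvements.* We draw $j\in[s]$ uniformly. Each user whose profile has size $j$ joins a set $V$ independently with probability $1/(2k+2)$. A user is *eligible* if neither it nor any member of its list is in $V$. It is *live* if it is eligible and has an improver in $V$.

A user with an inexact list is live with probability at least $1/(4s(k+1))$. Put $\phi=n^{-3\eta}$. The expected fraction of live users is at least $2\phi$. This fraction is therefore at least $\phi$ with probability at least $\phi$.

All profiles in $V$ have the same size. Hence, for each eligible $u$, we can compute from $\tau_u$, $|P_u|$ and $j$ an integer $x_u\in[1,s+1]$ such that $v\in V$ improves $u$ exactly when $|P_u\cap P_v|\ge x_u$. We introduce $s$ dummy items and define:

- for eligible $u$, the set $S'_u$ consists of $P_u$ and $s+1-x_u$ dummies;
- for $v\in V$, the set $T'_v$ consists of $P_v$ and all the dummies;
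- all other sets $S'_u$ and $T'_v$ are empty.

Then $|S'_u\cap T'_v|\ge s+1$ exactly when $u$ is eligible and $v\in V$ improves $u$.

*Giving every query an answer.* Let $t=\lceil2\phi^{-1}\ln n\rceil$, so that $t\le n^\delta$ for large $n$. We draw $t$ independent random bijections $\pi_1,\dots,\pi_t$ from $[n]$ to the users. We form $n$ queries and $M=nt$ data sets:
$$S_i=\bigcup_{h\in[t]}\{h\}\times S'_{\pi_h(i)},\qquad T_{v,h}=\{h\}\times T'_v .$$
Their sizes are at most $w=2st=\tilde O(n^{4\eta})$. Since $q=\Omega(n^{5\eta})$, we have $w\le q/2$. We apply Carousel and run $\mathcal A$.

If a fraction $\phi$ of the users are live, a given query contains no live user with probability at most $n^{-2}$. So, with probability at least $\phi/2$, every query contains a live user and the conclusions of Lemma 2 hold. Assume this event.

By (c), every node has $k(N)$ neighbors with $I\ge s+1$, so every correct edge has $I\ge s+1$. By (b), pairs within a class have $I\le1$. By (a), every correct edge therefore reveals a user $u$ and an improver $v$ of $u$. We check the pairs revealed by the output, and apply one improvement to each user for which we found one.

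*Progress.* The source node of such an edge carries either a query that contains $u$, or a data set $T_{v,h}$ such that $v$ improves $u$. A user appears in at most $t$ queries. By (d), the number of source nodes that can account for one $u$ is at most
$$t\cdot\frac{2N}n+Dt\cdot\frac{2N}M\le\frac{4DN}n .$$
In expectation, at least $N^{1-\gamma}$ nodes have a correct edge. A round therefore makes at least $\Delta=\phi n/(8DN^\gamma)$ improvements in expectation.

At most $nD$ improvements are possible in total, and an exact list stays exact. After $\lceil10nD/\Delta\rceil=O(N^\gamma n^{3\delta})$ rounds, the probability that $n^{1-\eta}$ lists are still inexact is thus at most $1/10$. By (3), the total time, including initialization, is $O(n^{2-\eta})$. □

## 5 Sensitivity Analysis

### 5.1 Impact of profile size and similarity

The datasets of Theorem 1 have polynomially small similarities, whereas short fingerprints are mainly useful when similarities are constant. Quality remains hard to guarantee in that regime.

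**Theorem 3.** *Assume HSC. For every $\varepsilon\in(0,1]$ there is $\theta>0$ such that, for every sufficiently small constant $\mu>0$, some constant $C$ satisfies the following. No algorithm running in time $O(n^{2-\varepsilon})$ has expected quality at least $\mu^\theta$ on all datasets whose profiles have at most $C\log n$ items and whose exact KNN graph has average similarity at least $\mu$.*

*Proof.* Choose $\delta$, $c$ and $\sigma$ as in Theorem 1, and let $\theta=1/(2\log(2\sigma))$. Let $\ell$ be the largest integer such that $\nu=(2\sigma)^{-\ell}\ge5\mu$, and put $\lambda=2^{-\ell}$. Then $\lambda<2(5\mu)^{2\theta}$, so $31\lambda\le\mu^\theta$ when $\mu$ is small.

Take a Hitting Set instance in which every $a$ has a partner, and apply Lemma 3 with $W=\lceil50\lambda^{-2}\ln n\rceil$. In each round, we build $N=\lceil n^{1+2\delta}\rceil$ users.

- Each set $T_{b,z}$ is given to $k$ *data users*. There are $o(N)$ such users.
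- The remaining *query users* are divided evenly among the $m$ open elements. A query user for $a$ keeps each item of $S_a$ independently with probability $\lambda$.

We pad all profiles with private items to the size $p=\sigma^\ell W=O(\log N)$.

By Chernoff bounds, the following holds w.h.p. for every query user. It keeps between $\lambda W/2$ and $2\lambda W$ items. It shares at most $4\lambda^2W$ items with any other query user, and with any data user whose $b$ is not a partner of its $a$.

An intersection of size $y$ gives a similarity between $y/(2p)$ and $y/p$, and $\lambda W/p=\nu$. So every query user has $k$ neighbors of similarity at least $\nu/4$, and none above $2\nu$. Its edges that reveal no partner have similarity at most $4\lambda\nu$. In particular, the exact graph has average similarity at least $\nu/5\ge\mu$.

Let $xN$ be the number of query users for which the output reveals a partner. The quality is at most
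$$\frac{2\nu x+4\lambda\nu+o(1)}{\nu/5}=10x+20\lambda+o(1).$$
An expected quality of $\mu^\theta$ thus forces $\mathbb E[x]\ge\lambda$. Each open element has at most $2N/m$ query users, so a round closes a constant fraction of the open elements in expectation. Hence $O(\log n)$ rounds close them all with probability at least $2/3$. They take time $n^{2-\varepsilon+4\delta+o(1)}=O(n^{2-\delta})$, which contradicts HSC. □

The polynomial loss from $\mu$ to $\mu^{1+\theta}$ that hashing incurs (Section 2) is thus unavoidable under HSC, even on average over users. We do not determine the best dependence of $\theta$ on $\varepsilon$.

### 5.2 Impact of the hypothesis

HSC implies the Orthogonal Vectors Conjecture [2], and is not known to follow from SETH. Our proofs use only a consequence of HSC, namely that it is hard to *find* a partner for every $a$ when every $a$ has one.

The argument of Carmosino et al. [8] indicates why SETH would be difficult to use here. On a regular dataset, scanning one user reveals $\mu$, and a proposed KNN graph can then be verified with $nk$ comparisons. A deterministic reduction from satisfiability that produced only regular datasets could therefore have its calls answered by guessing and checking. This would give fast nondeterministic proofs of unsatisfiability, contrary to the nondeterministic version of SETH.

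## 6 Going Beyond

GoldFinger was also applied to KNN queries, where benchmarks plot throughput against recall [15]. Scanning a random $n^{-\gamma}$ fraction of the dataset finds a nearest neighbor with probability at least $n^{-\gamma}$. We now ask whether an index can do better if it is learned, at any cost, from both the dataset and the query distribution.

We rely on the *non-uniform Nondeterministic SETH* [8]. It states that, for every $\zeta>0$, there is a $\kappa$ such that unsatisfiability of $\kappa$-CNF formulas on $d$ variables has no nondeterministic circuits of size $O(2^{(1-\zeta)d})$.

**Theorem 4.** *Assume the non-uniform Nondeterministic SETH. Let $C\ge1$, $\varepsilon\in(0,1]$ and $\gamma\in[0,1-\varepsilon]$. No query algorithm running in time $O(n^{1-\gamma-\varepsilon})$ has the following property: for every dataset of $n$ profiles over at most $n^\varepsilon$ items, and every query distribution, some read-only index of $n^C$ words lets it return an exact Jaccard nearest neighbor with probability at least $n^{-\gamma}$.*

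*Proof.* Suppose that such an algorithm exists, and fix any $\kappa$. Among $d$ variables, let $Y$ consist of the first $\lfloor d/(2C+2)\rfloor$, and put $n=2^{|Y|}$.

The items are the assignments to subsets of $Y$ of size $\kappa$. Their number $H$ is polynomial in $d$. Each assignment $y$ to $Y$ is a user, and its profile $P_y$ consists of its restrictions to these subsets. This dataset does not depend on any formula.

Call a query $S$ *positive* if it contains some $P_y$. All profiles have the same size, so every nearest neighbor of a positive query is contained in that query.

Consider the uniform distribution on positive queries. Some index answers at least an $n^{-\gamma}$ fraction of them correctly, once we fix the random bits by averaging and store them with the index. We remove these queries and repeat on the remaining ones. There are at most $2^H$ queries, so $O(n^\gamma H)$ indexes suffice for every positive query to be answered by one of them. These indexes form an advice string of length $n^{C+1}\mathrm{poly}(d)\le2^{d/2}\mathrm{poly}(d)$.

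Now take a $\kappa$-CNF formula. For each assignment $x$ to the variables outside $Y$, let $S_x$ be the set of items that, together with $x$, falsify no clause. Then $(x,y)$ satisfies the formula if and only if $P_y\subseteq S_x$. We submit every nonempty $S_x$ to every index and check the answers. This decides satisfiability deterministically, given the advice, in time
$$\frac{2^d}n\cdot n^{1-\varepsilon}\,\mathrm{poly}(d)=2^{(1-\varepsilon/(2C+2))d}\,\mathrm{poly}(d).$$

A RAM computation with advice can be verified by a nondeterministic circuit whose size is the running time plus the advice length, up to $\mathrm{poly}(d)$ factors. The circuit guesses the memory accesses and checks their consistency by sorting [16]. We thus obtain circuits for unsatisfiability whose saving in the exponent does not depend on $\kappa$, a contradiction. □

## 7 Conclusion

Under the Hitting Set Conjecture, and for $k=n^{o(1)}$, the worst-case recall of a Jaccard KNN graph algorithm is essentially the fraction of pairs that it has time to examine. Under the same conjecture, no constant quality can be guaranteed in truly subquadratic time. This supports the choice made in GoldFinger to lower the cost of each comparison. It also means that any explanation of the success of greedy algorithms must use properties of the data.

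Two questions remain open: whether the same trade-off holds when $k$ grows polynomially with $n$, and whether the tight recall bound extends to profiles of logarithmic size.
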